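# Periodically forced quasi-convex gradient systems in finite dimensions: chaos outside the convex and cooperative cases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the gradient system

$$-x'(t)=\nabla\phi(x(t))+f(t),$$

where $\phi$ is a quasi-convex function on $\mathbb R^d$ with Lipschitz gradient and $\operatorname{Argmin}\phi\neq\varnothing$. For integrable $f$ the solutions are known to converge, as in the convex case. We show that this parallel breaks down for periodic $f$, for every potential outside two explicit classes. If $\phi$ is neither convex nor cooperative with respect to a proper cone, then some smooth periodic $f$ produces chaos and subharmonic solutions of all orders. In the plane this is sharp: bounded solutions become asymptotically $T$-periodic under every continuous $T$-periodic forcing if and only if $\phi$ is convex or cooperative. For radial $\phi$ and any $d\ge2$, the same property is equivalent to convexity. The chaos persists for the backward Euler scheme with sufficiently small constant steps, and the planar characterization has a discrete counterpart.

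**Keywords:** Gradient system, quasi-convex, periodic forcing, subharmonic solution, cooperative system, backward Euler discretization.

**MSC(2010):** Primary: 34C25; Secondary: 34C28, 37C65, 26B25.

## 1. Introduction

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the inner product and norm of $\mathbb R^d$. A function is *quasi-convex* when its sublevel sets are convex. Our standing assumption is

**(A)** $\phi:\mathbb R^d\to\mathbb R$ is quasi-convex and of class $C^1$, $\operatorname{Argmin}\phi\neq\varnothing$, and $\nabla\phi$ is Lipschitz on $\mathbb R^d$ with constant $L>0$.

A closed convex cone $K$ is *proper* if it has nonempty interior and contains no line. Its dual is $K^*=\{\eta:\langle\xi,\eta\rangle\ge0\ \ \forall\xi\in K\}$. We call $\phi$ *cooperative* if there is a proper cone $K$ such that, for all $x$,

$$\xi\in K,\quad \eta\in K^*,\quad \langle\xi,\eta\rangle=0\quad\Longrightarrow\quad\langle\nabla\phi(x+\xi)-\nabla\phi(x),\eta\rangle\le0. \tag{1.1}$$

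This is the usual condition for the flow of $-\nabla\phi$ to preserve the order defined by $K$. For smooth $\phi$ and $K=\mathbb R^d_+$ it reads $\partial_i\partial_j\phi\le0$ for $i\ne j$. It always holds when $d=1$.

Consider the system

$$-x'(t)=\nabla\phi(x(t))+f(t),\qquad t\ge0, \tag{1.2}$$

and its backward Euler discretization

$$x_{n-1}-x_n=\lambda\nabla\phi(x_n)+f_n,\qquad 0<\lambda<1/L. \tag{1.3}$$

Goudou and Munier [6] treated quasi-convex potentials on a Hilbert space with $f\equiv0$ and obtained weak convergence to a critical point. Khatibzadeh and Mohebbi [9] reached the same conclusion for integrable $f$ and for summable errors $f_n$. So the convex theory of integrable forcing carries over to quasi-convex functions. We ask whether the convex theory of periodic forcing does too.

We say that $\phi$ *entrains* if, for every $T>0$ and every continuous $T$-periodic $f$, each bounded solution $x$ of (1.2) satisfies $x(t)-p(t)\to0$ for some $T$-periodic solution $p$. Convex functions entrain, by a theorem of Baillon and Haraux [1]. So do cooperative functions in the plane, by the work of de Mottoni and Schiaffino [5] and Hale and Somolinos [7]. In the other direction, Sontag [11] constructed particular systems that converge under all constant inputs and are chaotic under a periodic one. We know of no earlier converse to these convergence theorems within the class (A).

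The *period map* of a $T$-periodic $f$ is $P:x(0)\mapsto x(T)$. We use two notions for a continuous map $P:\mathbb R^d\to\mathbb R^d$.

- $P$ is *chaotic* if there are disjoint compact sets $X_-,X_+$ with the following property. For every sequence of signs $(i_n)_{n\ge0}$, some $x$ satisfies $P^n(x)\in X_{i_n}$ for all $n$, and $x$ can be chosen with $P^m(x)=x$ when the sequence is $m$-periodic.
- $P$ has a *trap of order* $m\ge2$ if there is a compact set $W$ with nonempty interior such that $W,P(W),\dots,P^{m-1}(W)$ are pairwise disjoint and $P^m(W)\subset W$.

A chaotic period map has points of every least period $m$, which give subharmonic solutions of order $m$. It also has bounded orbits that approach no periodic orbit. A trap gives an open set of initial values whose solutions are bounded and not asymptotically $T$-periodic.

In Section 2 we prove that, under (A), every $\phi$ that is neither convex nor cooperative admits chaos and traps of all orders, each for a suitable smooth periodic forcing (Theorem 2.9). This characterizes entrainment in the plane (Theorem 2.10), and for radial functions in every dimension $d\ge2$ (Corollary 2.11). For $d\ge3$ we do not decide which cooperative functions entrain. Section 3 deals with (1.3).

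The proof imitates the quadratic family by period maps. Its last steps adapt the rescaling near a homoclinic tangency (see Palis and Takens [10]) and the covering argument for perturbed interval maps (see Zgliczyński [12]). Translates of a vector field and its Fourier support also appear in the control theory of neural networks [3]. There one may apply linear changes of variables as well, while here only translations are available.

Two examples illustrate the results. The potential $x^2/(1+x^2)$ is the model example of [9]. Its version $|x|^2/(1+|x|^2)$ on $\mathbb R^d$ admits chaos as soon as $d\ge2$. For

$$-x'(t)=\bigl(c+\sin\log|x(t)|\bigr)x(t)+f(t),\qquad c>1,\quad d\ge2,$$

the potential is even and uniformly quasi-convex. It entrains if $c\ge\sqrt2$, while for every $c\in(1,\sqrt2)$ arbitrarily small periodic forcings produce chaos (Example 2.12).

## 2. Continuous case

Let $\mathcal P$ be the set of maps $x(0)\mapsto x(T)$ defined by (1.2) with $T>0$ and $f\in C_c^\infty((0,T);\mathbb R^d)$. Each is the period map of a smooth periodic forcing. Let $\overline{\mathcal P}$ be the closure of $\mathcal P$ under locally uniform convergence. Concatenating forcings shows that $\mathcal P$, and hence $\overline{\mathcal P}$, is closed under composition.

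Let $\mathcal F$ be the convex cone of functions

$$\psi(x)=\int\phi(x+p)\rho(p)\,dp-\langle b,x\rangle,\qquad 0\le\rho\in C_c^\infty(\mathbb R^d),$$

where $b$ is chosen so that $\nabla\psi(0)=0$. These functions are $C^\infty$ and have Lipschitz gradients. The flow $S_t^\psi$ of $-\nabla\psi$ fixes $0$, and $DS^\psi_t(0)=e^{-tD^2\psi(0)}$. Put

$$\mathcal A=\{D^2\psi(0):\psi\in\mathcal F\}.$$

This convex cone of symmetric matrices contains $D^2\phi_\varepsilon(x)$ for every $x$ and every standard mollification $\phi_\varepsilon$ of $\phi$. Let $\Sigma$ be the set of finite products of matrices $e^{-A}$ with $A\in\mathcal A$. It contains $I$ and is closed under products and transposition.

**Lemma 2.1.** *The set $\overline{\mathcal P}$ contains all translations and all maps $S_t^\psi$ with $\psi\in\mathcal F$ and $t\ge0$.*

*Proof.* Take $f(t)=-g_T(t)b$, where $0\le g_T\in C_c^\infty(0,T)$ has integral $1$. As $T\to0$, the period maps converge locally uniformly to the translation by $b$.

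Let $S_t$ be the unforced flow of (1.2). For $c\ge0$, the flow of $x\mapsto-c\nabla\phi(x+p)$ is $x\mapsto S_{ct}(x+p)-p$, which lies in $\overline{\mathcal P}$. By the Lie–Trotter product formula for Lipschitz vector fields, $\overline{\mathcal P}$ therefore contains the forward flow of every field

$$x\mapsto b-\sum_i c_i\nabla\phi(x+p_i),\qquad c_i\ge0.$$

Riemann sums of this form converge to $-\nabla\psi$ locally uniformly, with bounded Lipschitz constants. Their flows converge to $S_t^\psi$ by Gronwall's lemma. □

Until Proposition 2.7 we assume, in addition to (A),

**(B)** $\phi$ is neither convex nor cooperative, and $\operatorname{Argmin}\phi$ contains no line.

In particular $d\ge2$. At any point $p$ where $\nabla\phi$ is differentiable, quasi-convexity gives

$$\langle\nabla\phi(p),v\rangle=0\quad\Longrightarrow\quad\langle D^2\phi(p)v,v\rangle\ge0. \tag{2.1}$$

Indeed, otherwise $\phi(p\pm tv)<\phi(p)$ for small $t>0$.

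**Lemma 2.2.** *There is $\psi_0\in\mathcal F$ such that $D^2\psi_0(0)$ has a simple eigenvalue $-\alpha<0$ and all its other eigenvalues are at least $\beta$, where $\beta>2\alpha$.*

*Proof.* We first show that $\mathcal A$ contains a positive definite matrix $A_+$. If not, separating $\mathcal A$ from the open cone of positive definite matrices gives a positive semidefinite $B\ne0$ with $\operatorname{tr}(BA)\le0$ for all $A\in\mathcal A$. Fix $x^*\in\operatorname{Argmin}\phi$. The functions $y\mapsto\phi_\varepsilon(x^*+B^{1/2}y)$ are superharmonic, and so is their locally uniform limit $y\mapsto\phi(x^*+B^{1/2}y)$. The limit attains its minimum at $0$, so it is constant. Then $\operatorname{Argmin}\phi$ contains a line, contrary to (B).

Since $\phi$ is not convex, $D^2\phi$ has a negative eigenvalue on a set of positive measure. In this set choose a Lebesgue point $p$ of $D^2\phi$ at which $\nabla\phi$ is differentiable. Let $\mu_1(s)\le\mu_2(s)$ be the two smallest eigenvalues of $D^2\phi(p)+sA_+$. Both are continuous and strictly increasing, and $\mu_1(0)<0\le\mu_2(0)$ by (2.1).

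There is $s_0>0$ with $\mu_1(s_0)=0<\mu_2(s_0)$. For $s$ slightly less than $s_0$ we get $\mu_2(s)>-2\mu_1(s)>0$. These strict inequalities persist for $D^2\phi_\varepsilon(p)+sA_+\in\mathcal A$ when $\varepsilon$ is small. □

We fix $\psi_0$ and a unit eigenvector $w$ for the eigenvalue $-\alpha$.

**Lemma 2.3.** *The vectors $Mw$, $M\in\Sigma$, span $\mathbb R^d$, and $\langle Mw,w\rangle<0$ for some $M\in\Sigma$.*

*Proof.* The span $V$ of these vectors is invariant under $e^{-tA}$ for $t\ge0$ and $A\in\mathcal A$, hence under $A$. Suppose that $V\ne\mathbb R^d$. The mixed derivatives of $\phi_\varepsilon$ along $V$ and $V^\perp$ vanish, so $\phi$ is the sum of a function on $V$ and a function on $V^\perp$.

We exclude this by an argument in the spirit of Debreu and Koopmans [4]. One summand is not convex, so its restriction $g_1$ to some line has a point where $g_1''=-a<0$. Let $b$ be the value of $g_1'$ there, and let $g_2$ be the restriction of the other summand to any line. Apply (2.1) to the quasi-convex function $g_1(s)+g_2(t)$ and the direction $(g_2'(t),-b)$. This gives

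$$b^2g_2''(t)\ge a\,g_2'(t)^2\qquad\text{for a.e. }t\in\mathbb R.$$

Hence $g_2'\equiv0$. This is immediate if $b=0$. If $b\ne0$, a positive value of $g_2'$ would force blow-up in finite forward time, and a negative value in finite backward time. So the second summand is constant and $\operatorname{Argmin}\phi$ contains a line, a contradiction. Thus $V=\mathbb R^d$.

Now suppose that $\langle Mw,w\rangle\ge0$ for all $M\in\Sigma$. Then

$$\langle M_1w,M_2w\rangle=\langle M_2^{\mathsf T}M_1w,w\rangle\ge0,\qquad M_1,M_2\in\Sigma.$$

The closed convex cone $K$ generated by $\Sigma w$ therefore satisfies $K\subset K^*$ and contains no line. It spans $\mathbb R^d$, so it is proper. It is also invariant under $\Sigma$.

Let $\xi\in K$ and $\eta\in K^*$ be orthogonal, and let $A\in\mathcal A$. The function $\langle e^{-tA}\xi,\eta\rangle$ is nonnegative for $t\ge0$ and vanishes at $0$. Hence $\langle A\xi,\eta\rangle\le0$. Take $A=D^2\phi_\varepsilon(x+t\xi)$, integrate over $t\in[0,1]$ and let $\varepsilon\to0$. We obtain (1.1), contrary to (B). □

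The next lemma lets us change the quadratic part of a flow without changing its linear part.

**Lemma 2.4.** *There are $\omega\in\mathbb R^d\setminus\{0\}$ and $\psi_+,\psi_-\in\mathcal F$ such that*

$$D^2\psi_+(0)=D^2\psi_-(0),\qquad D^3\psi_+(0)-D^3\psi_-(0)=\omega\otimes\omega\otimes\omega.$$

*Proof.* The function $\phi$ grows at most quadratically, so it is a tempered distribution. It is not a polynomial, because a polynomial of degree at most two that has a minimum is convex. Hence the support of its Fourier transform $\widehat\phi$ contains a point $\omega\ne0$.

The pairs $(D^2\psi(0),D^3\psi(0))$, $\psi\in\mathcal F$, form a convex cone $J$ in a finite-dimensional space, so $J-J$ is a linear subspace. A linear functional on such pairs has the form

$$q_2(\partial)\psi(0)+q_3(\partial)\psi(0),$$

where $q_j$ is a real homogeneous polynomial of degree $j$. Its value at $(0,\omega\otimes\omega\otimes\omega)$ is $q_3(\omega)$.

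Suppose that the functional vanishes on $J$. Then $q_2(\partial)+q_3(\partial)$ annihilates every $\phi_\varepsilon$, and hence annihilates $\phi$ in the sense of distributions. Thus $(q_2+iq_3)\widehat\phi=0$, which forces $q_2(\omega)+iq_3(\omega)=0$. Taking imaginary parts gives $q_3(\omega)=0$. It follows that $(0,\omega\otimes\omega\otimes\omega)\in J-J$. □

The origin is a hyperbolic equilibrium of $-\nabla\psi_0$. By the stable manifold theorem, its local unstable and stable manifolds are smooth graphs tangent to $\mathbb Rw$ and $w^\perp$. Straightening them gives smooth coordinates $(s,y)\in\mathbb R\times\mathbb R^{d-1}$ on a neighborhood $U$ of $0$. These agree to first order at $0$ with orthonormal coordinates in $\mathbb Rw\oplus w^\perp$. Since $\{y=0\}$ and $\{s=0\}$ are locally invariant, the flow $S_t^{\psi_0}$ is given by

$$s'=\bigl(\alpha+O(|s|+|y|)\bigr)s,\qquad y'=-\bigl(\Lambda+O(|s|+|y|)\bigr)y, \tag{2.2}$$

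where $\Lambda$ is symmetric and $\Lambda\ge\beta I$. Let $\ell(u)$ be the point with coordinates $(u,0)$.

**Lemma 2.5.** *There is a $C^\infty$ map $N\in\overline{\mathcal P}$ with $N(0)=0$ such that $\sigma(u)=s(N(\ell(u)))$ satisfies $\sigma'(0)=0$ and $\sigma''(0)\ne0$.*

*Proof.* For any smooth $N$ fixing $0$, the chain rule gives

$$\sigma'(0)=\langle DN(0)w,w\rangle,\qquad \sigma''(0)=\langle D^2N(0)(w,w),w\rangle+R(DN(0)), \tag{2.3}$$

where the function $R$ depends only on the coordinates.

By Lemma 2.3, we can choose finitely many $M\in\Sigma$ such that the vectors $Mw$ span $\mathbb R^d$ and one of them has negative inner product with $w$. Concatenating their factors gives $\psi_1,\dots,\psi_n\in\mathcal F$, with Hessians $A_j$ at $0$, such that each chosen matrix is a value of

$$M(t)=e^{-t_nA_n}\cdots e^{-t_1A_1},\qquad t\in[0,\infty)^n.$$

Put $\xi(t)=M(t)w$. For every $v\ne0$, the analytic function $t\mapsto\langle v,\xi(t)\rangle$ is not identically zero, so it is nonzero on an open dense set.

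We can therefore choose $t^0,t^1\in(0,\infty)^n$, with $t^0$ near $0$, such that

$$\langle\omega,\xi(t^0)\rangle\ne0,\qquad\langle\xi(t^1),\xi(t^0)\rangle<0.$$

On the segment $[t^0,t^1]$, the zero set $Z$ of $\langle\omega,\xi(\cdot)\rangle$ is finite. Next choose $t^2\in(0,\infty)^n$ near $t^0$ such that $\eta=\xi(t^2)$ satisfies

$$\langle\omega,\eta\rangle\ne0,\qquad \langle\xi(z),\eta\rangle\ne0\ \ (z\in Z),\qquad\langle\xi(t^0),\eta\rangle>0>\langle\xi(t^1),\eta\rangle. \tag{2.4}$$

Let $A$ be the common Hessian of $\psi_\pm$ at $0$. For small $\tau>0$, the intermediate value theorem gives $t=t(\tau)\in[t^0,t^1]$ with

$$\langle e^{-\tau A}\xi(t),\eta\rangle=0. \tag{2.5}$$

Along a sequence $\tau\to0$, we have $t(\tau)\to t^*$ with $\langle\xi(t^*),\eta\rangle=0$. By (2.4), $t^*\notin Z$.

Let $N_1=S_{t_n}^{\psi_n}\circ\dots\circ S_{t_1}^{\psi_1}$ with $t=t(\tau)$. Let $N_2$ be the composition in the opposite order, with the times given by $t^2$. Then $DN_1(0)=M(t)$ and $DN_2(0)=M(t^2)^{\mathsf T}$. Put

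$$N_\pm=N_2\circ S_\tau^{\psi_\pm}\circ N_1\in\overline{\mathcal P},$$

and let $\sigma_\pm$ be the corresponding functions. The two maps have the same derivative at $0$, and $\sigma_\pm'(0)=0$ by (2.3) and (2.5). Since $D^2S_\tau^{\psi_\pm}(0)=-\tau D^3\psi_\pm(0)+O(\tau^2)$, formula (2.3) and Lemma 2.4 give

$$\sigma_+''(0)-\sigma_-''(0)=-\tau\,\langle\omega,\xi(t(\tau))\rangle^2\langle\omega,\eta\rangle+O(\tau^2).$$

This is nonzero for small $\tau$ in our sequence. So one of $N_+$ and $N_-$ has the required properties. □

**Definition 2.6.** Let $D=[-3,3]\times[-1,1]^{d-1}$ and $Q_a(u,v)=(a-u^2,0)$. A continuous map $P:\mathbb R^d\to\mathbb R^d$ is *$(a,\varepsilon)$-quadratic* if there is a homeomorphism $\kappa$ from an open set $O\subset\mathbb R^d$ onto an open set containing $D$ such that

$$P(\kappa^{-1}(D))\subset O,\qquad|\kappa\circ P\circ\kappa^{-1}-Q_a|<\varepsilon\quad\text{on }D.$$

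Since $D$ is compact, this property is open under locally uniform convergence.

**Proposition 2.7.** *Assume (A) and (B). For every $a\in\mathbb R$ and $\varepsilon>0$, some $P\in\mathcal P$ is $(a,\varepsilon)$-quadratic.*

*Proof.* It suffices to find such a map in $\overline{\mathcal P}$. Take $N$ from Lemma 2.5 and put $\gamma=\sigma''(0)/2$. Near $0$,

$$s\circ N=\gamma s^2+O(|s|^3+|y|).$$

For small $r>0$, put $\tau_r=\alpha^{-1}\log(1/r)$ and

$$\kappa_r=\Bigl(-\frac{\gamma s}{r},\frac{y}{r^3}\Bigr)\ \text{ on }U,\qquad P_r(x)=S^{\psi_0}_{\tau_r}\Bigl(N(x)-\frac{r^2a}{\gamma}w\Bigr).$$

Then $D\subset\kappa_r(U)$, and $P_r\in\overline{\mathcal P}$ by Lemma 2.1.

Let $\kappa_r(x)=(u,v)\in D$. All estimates below are uniform on $D$. The point $N(x)-r^2aw/\gamma$ has coordinates

$$s(0)=-\frac{r^2}{\gamma}\bigl(a-u^2+O(r)\bigr),\qquad y(0)=O(r).$$

Follow it under (2.2). As long as $t\le\tau_r$ and $|s|+|y|\le\sqrt r$, we have

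$$s(t)=s(0)e^{\alpha t+O(\sqrt r\,\tau_r)},\qquad|y(t)|\le|y(0)|e^{-\beta t+O(\sqrt r\,\tau_r)}.$$

Since $\sqrt r\,\tau_r\to0$, these bounds give $|s|+|y|=O(r)$. For small $r$ they therefore hold up to time $\tau_r$. At that time, because $\beta>2\alpha$,

$$s=-\frac r\gamma\bigl(a-u^2+o(1)\bigr),\qquad y=O(r^{1+\beta/\alpha})=o(r^3).$$

Thus $\kappa_r\circ P_r\circ\kappa_r^{-1}\to Q_a$ uniformly on $D$. □

**Lemma 2.8.** *Every $(5,1)$-quadratic map is chaotic. For each $m\ge2$ there are $a$ and $\varepsilon>0$ such that every $(a,\varepsilon)$-quadratic map has a trap of order $m$.*

*Proof.* Write $G=(G_1,G_2)=\kappa\circ P\circ\kappa^{-1}$. In the first case $|G_2|<1$ on $D$, while $G_1>3$ for $|u|=1$ and $G_1<-3$ for $|u|=3$. Put $D_\pm=\{(u,v)\in D:\pm u\ge1\}$.

Given signs $i_j$, $j\in\mathbb Z/m\mathbb Z$, consider the equations

$$G_1(u_j,v_j)-u_{j+1}=0,\qquad v_j-G_2(u_{j-1},v_{j-1})=0$$

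on the box $\prod_jD_{i_j}$. The first expression has opposite signs on the faces $|u_j|=1$ and $|u_j|=3$. Each component of the second has opposite signs on the two faces where the corresponding component of $v_j$ is $\pm1$. The Poincaré–Miranda theorem gives a solution, which is a periodic orbit with the prescribed signs. By compactness, every infinite sequence of signs is realized as well. Take $X_\pm=\kappa^{-1}(D_\pm)$.

For the second assertion, let $q_a(u)=a-u^2$, and let $a_m$ be the largest zero of $a\mapsto q_a^m(0)$ in $[0,2]$. We have $a_1=0$ and $a_2=1$. Inductively, for $m\ge2$, the relations $q_{a_m}^{m+1}(0)=a_m>0$ and $q_2^{m+1}(0)=-2$ give $a_{m+1}>a_m$. So for $a=a_m$ the critical point $0$ has least period $m$. Its orbit lies in the invariant interval $[-a,a]$.

As $(q_a^m)'(0)=0$, there is a small interval $I=[-\delta,\delta]$ such that $I,q_a(I),\dots,q_a^{m-1}(I)$ are disjoint subsets of $(-3,3)$ and $q_a^m(I)\subset\operatorname{int}I$. Put $W_0=I\times[-1,1]^{d-1}$. For small $\varepsilon$, the first $m$ iterates of $G$ on $W_0$ stay in $D$ and are uniformly close to those of $Q_a$. Hence $\kappa^{-1}(W_0)$ is a trap. □

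**Theorem 2.9.** *Suppose that $\phi$ satisfies (A) and is neither convex nor cooperative. Then:*

*a) there is a $C^\infty$ periodic $f$ whose period map is chaotic;*

*b) for every $m\ge2$ there is a $C^\infty$ periodic $f$ whose period map has a trap of order $m$.*

*In particular, $\phi$ does not entrain.*

*Proof.* If $\operatorname{Argmin}\phi$ contains no line, combine Proposition 2.7 and Lemma 2.8.

In general, let $E$ be the lineality space of $\operatorname{Argmin}\phi$. Each nonempty sublevel set is closed and convex and contains a translate of $E$, so it is invariant under translation by $E$. Hence $\phi(x+z)=\phi(x)$ for all $z\in E$.

The restriction of $\phi$ to $E^\perp$ satisfies (A), is not convex, and has no line of minimizers. It is not cooperative either: if it satisfied (1.1) with a cone $K_0$, then $\phi$ would satisfy (1.1) with the product of $K_0$ and an orthant of $E$. So the first case applies in $E^\perp$.

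For a forcing with values in $E^\perp$, the $E$-component of each solution is constant. The sets $X_\pm\subset E^\perp$ prove a), and the product of a trap with a closed ball of $E$ proves b). □

**Theorem 2.10.** *Let $d=2$ and assume (A). Then $\phi$ entrains if and only if it is convex or cooperative.*

*Proof.* Necessity is Theorem 2.9, and the convex case is [1]. For the cooperative case we recall the argument of [5, 7].

Use generators of the two edges of $K$ as a basis. By (1.1), each coordinate of $-\nabla\phi$ is nondecreasing in the other variable. Kamke's comparison theorem [8] then says that the difference of two solutions of (1.2) stays in $K$ once it lies in $K$. The same holds for $-K$.

Let $x$ be a bounded solution and put $z(t)=x(t+T)-x(t)$. Either $z$ eventually stays in $K$ or in $-K$, or by continuity it stays in one of the two remaining open quadrants. In every case both coordinates of $x(nT)$ are eventually monotone in $n$. So $x(nT)$ converges to a fixed point of the period map. Continuous dependence on initial values finishes the proof. □

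**Corollary 2.11.** *Let $d\ge2$ and assume (A). The conclusions of Theorem 2.9 hold in each of the following cases:*

*a) $\phi(x)=h(|x|)$ and $\phi$ is not convex;*

*b) $\phi$ is not constant and $\nabla\phi(x)\to0$ as $|x|\to\infty$.*

*In particular, a radial $\phi$ entrains if and only if it is convex.*

*Proof.* Suppose that (1.1) holds. Since $d\ge2$, there are orthogonal unit vectors $\xi\in\partial K$ and $\eta\in K^*$.

a) For almost every $r>0$ and every unit vector $v$, differentiating (1.1) gives

$$0\ge\langle D^2\phi(rv)\xi,\eta\rangle=\Bigl(h''(r)-\frac{h'(r)}r\Bigr)\langle v,\xi\rangle\langle v,\eta\rangle.$$

Taking $v=(\xi\pm\eta)/\sqrt2$ shows that $h''=h'/r$ almost everywhere. Then $\phi$ is a polynomial of degree at most two with a minimum, so it is convex. This is a contradiction.

b) The function $t\mapsto\langle\nabla\phi(x+t\xi),\eta\rangle$ is monotone and tends to $0$ at both ends, so it vanishes. Thus $\phi$, and hence $\nabla\phi$, is constant on lines parallel to $\eta$. This forces $\nabla\phi\equiv0$, a contradiction. Nor is $\phi$ convex, since its derivative along every line would then be monotone with both limits zero. □

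**Example 2.12.** For $d\ge2$ and $c>1$, let

$$\phi(x)=\int_0^{|x|}r(c+\sin\log r)\,dr.$$

As a function of $|x|^2$, it has derivative at least $(c-1)/2$. Therefore

$$\phi(\theta x+(1-\theta)y)+\theta(1-\theta)\frac{c-1}{2}|x-y|^2\le\max\{\phi(x),\phi(y)\},\qquad0\le\theta\le1.$$

So $\phi$ is even and uniformly quasi-convex, as required in Theorems 2.6 and 2.9 of [9]. Its unforced solutions tend to $0$ exponentially along rays.

At $|x|=r>0$, the Hessian has the eigenvalues $c+\sin\log r$ and $c+\sin\log r+\cos\log r$. Hence (A) holds, and $\phi$ is convex exactly when $c\ge\sqrt2$. For $1<c<\sqrt2$, Corollary 2.11 gives a smooth periodic $f$ with a chaotic period map. Since $\nabla\phi(e^{-2\pi}x)=e^{-2\pi}\nabla\phi(x)$, the forcings $e^{-2\pi j}f$, $j\in\mathbb N$, have conjugate period maps. Thus chaos occurs for forcings of one fixed period that tend to zero in every $C^k$ norm.

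**Example 2.13.** The cooperative alternative in Theorem 2.10 cannot be omitted. Take $g\in C_c^\infty(\mathbb R^2)$ supported in the unit disc, with $\partial_1^2g(0)=-2$. Put $b=\sup\|D^2g\|$, $p=(1,0)$ and

$$\phi(x)=\tfrac12\bigl(x_1^2+(1+2b)x_2^2\bigr)+\delta^2g\bigl((x-p)/\delta\bigr).$$

Then $\partial_1^2\phi(p)=-1$, so $\phi$ is not convex. Also $\partial_1^2\phi\le\partial_2^2\phi$, which gives (1.1) for $K=\{|x_2|\le x_1\}$.

On the disc $|x-p|\le\delta$ we have $\nabla\phi=(1,0)+O(\delta)$ and $\partial_2^2\phi\ge1$, and the Hessian is bounded independently of $\delta$. Elsewhere the Hessian is positive definite. So for small $\delta$, every critical point of the restriction of $\phi$ to a line is a strict local minimum. Hence $\phi$ is quasi-convex and satisfies (A).

*Remark 2.14.* The forcing in Theorem 2.9 cannot always be taken small. The function $\phi(x)=|x|^2+10\log(1+|x|^2)$ falls under Corollary 2.11 a) and satisfies $\langle\nabla\phi(x),x\rangle\ge2|x|^2$. If $\sup|f|$ is small, every solution enters a small invariant ball on which $\phi$ is strongly convex, and the period map is a contraction there.

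## 3. Discrete case

For $0<\lambda<1/L$, the sequence in (1.3) is well defined [9, Corollary 3.2]. If $(f_n)$ is $k$-periodic, its period map is $x_0\mapsto x_k$.

**Theorem 3.1.** *Suppose that $\phi$ satisfies (A) and is neither convex nor cooperative. For every sufficiently small $\lambda>0$, there is a periodic sequence $(f_n)$ whose period map is chaotic. Likewise, for each $m\ge2$ and every sufficiently small $\lambda>0$, there is one whose period map has a trap of order $m$.*

*Proof.* As in Theorem 2.9, we may assume (B). Choose $(a,\varepsilon)$ from Lemma 2.8. Let $f$ and $T$ define an $(a,\varepsilon)$-quadratic map $P$, as in Proposition 2.7. Put $k=\lfloor T/\lambda\rfloor$ and

$$f_n=\int_{(n-1)\lambda}^{n\lambda}f(t)\,dt,\qquad1\le n\le k,$$

and extend this sequence periodically.

Uniformly for $x(0)=x_0$ in a compact set, the solution of (1.2) satisfies

$$x((n-1)\lambda)-x(n\lambda)=\lambda\nabla\phi(x(n\lambda))+f_n+O(\lambda^2),\qquad1\le n\le k.$$

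So the errors $\delta_n=|x_n-x(n\lambda)|$ obey $(1-\lambda L)\delta_n\le\delta_{n-1}+O(\lambda^2)$. This gives $|x_k-x(T)|=O(\lambda)$. The discrete period maps therefore converge to $P$ locally uniformly, and they are $(a,\varepsilon)$-quadratic for small $\lambda$. Lemma 2.8 applies. □

**Theorem 3.2.** *Let $d=2$ and assume (A). The following are equivalent:*

*a) $\phi$ is convex or cooperative;*

*b) for every $\lambda\in(0,1/L)$, every $k\ge1$ and every $k$-periodic sequence $(f_n)$, each bounded solution of (1.3) is asymptotic to a $k$-periodic solution.*

*Proof.* By Theorem 3.1, b) implies a). For the converse it suffices to show that $(x_{nk})$ converges.

If $\phi$ is convex, each step of (1.3) is firmly nonexpansive, so the period map is averaged. An averaged map of $\mathbb R^d$ with a bounded orbit has a fixed point, and then all its orbits converge [2].

Let $\phi$ be cooperative and put $z_n=x_{n+k}-x_n$. Then

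$$z_{n-1}=(I+\lambda A_n)z_n,$$

where $A_n$ is any cluster point, as $\varepsilon\to0$, of $\int_0^1D^2\phi_\varepsilon(x_n+tz_n)\,dt$. The matrix $A_n$ is symmetric with norm at most $L$, so $I+\lambda A_n$ has positive trace and determinant. In a basis formed by the edges of $K$, its off-diagonal entries are nonpositive by (1.1). Its diagonal entries are therefore positive, and its inverse has nonnegative entries.

Consequently, once $z_n$ lies in $K$ or in $-K$, it remains there. Moreover, $I+\lambda A_n$ maps each of the two other open quadrants into itself. So if $(z_n)$ never enters $K\cup(-K)$, all its terms lie in the same quadrant. In either case both coordinates of $x_{nk}$ are eventually monotone in $n$. Being bounded, they converge. □
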